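# Frozen Encoders for Graph Foundation Models: When Positional and Structural Encodings Suffice, and When None Does

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph foundation model based on positional and structural encodings (PSEs) runs one frozen encoder on the bare graph and leaves the features to a small downstream network. We determine on which graph domains this design can compute feature-weighted motif counts. We construct a polynomial-time encoder that sees neither the features nor the task. On every subgraph-closed domain, the message-passing capacity it needs for all motifs with at most $k$ nodes is polynomial in what the best task-specific PSE needs for cycles of length at most $k$. Both quantities are governed by one parameter, the cyclic coloring number. Constant capacity is possible exactly when these numbers are bounded, and capacity $n^{o(1)}$ exactly when the domain is nowhere dense. For link-level tasks the threshold is bounded expansion, on every domain and even for graph transformers. Finally, local encodings such as random node features require polynomial width already on outerplanar graphs, at constant depth and without a virtual node.

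## 1 Introduction

Feature spaces differ from one graph dataset to the next, while the notion of structure stays the same. This suggests a division of labor. One encoder, such as the graph positional and structural encoder (GPSE) of Cantürk et al. (2024), processes the structure. Each task then trains a small message-passing neural network (MPNN) on the encoding together with its own features.

Franks et al. (2025) asked whether such encodings can serve as foundation models. Their experiments show gains on many datasets, but not on all. They also identify an obstacle: a deterministic structural encoding cannot make an MPNN universal on colored graphs. The encoder may know where every triangle is, yet the downstream network may be unable to tell which triangles are red.

Random node features restore universality, but the networks in those theorems grow with the graph. A foundation model is supposed to keep the downstream network small. We therefore ask two questions. *On which domains does some encoding make a downstream network of fixed size sufficient? And can one efficient encoder compete with all others?* As tasks we take counts of small motifs weighted by the features. The encoder cannot precompute these, since it never sees the features.

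**Our Contributions.** We answer both questions for these tasks. We:

- Construct one encoder that is polynomially optimal among all PSEs, including PSEs of unbounded dimension designed for a single graph and task (Section 4.1).
- Characterize the subgraph-closed domains that allow constant capacity, and those that allow subpolynomial capacity (Section 4.2).
- Characterize the domains that allow link-level tasks to be solved from node embeddings of constant dimension, with no closure assumption and no restriction to message passing (Section 4.3).
- Show that the encoder cannot be replaced by a local one (Section 4.4).

The central step is the optimality proof. Whenever our encoder fails to find a short encoding, the record of its run yields a subgraph on which every encoding requires a large downstream network.

## 2 Related Work

**Graph foundation models and PSEs.** Mao et al. (2024) survey the search for transferable graph representations. GPSE learns to predict classical PSEs from random inputs, and Bouritsas et al. (2023) use subgraph counts as encodings. Theorem 2 of Franks et al. (2025) limits all deterministic encodings that ignore the features. Our lower bounds also cover randomized encodings, and they are quantitative.

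**Expressivity of GNNs.** Plain MPNNs cannot count cycles (Chen et al., 2020). Random features give universality at each fixed graph size (Abboud et al., 2021; see also Sato et al., 2021). Nerem et al. (2026) show that this fails across sizes for uniformly Lipschitz networks, and they detect tree motifs with networks of fixed size. Loukas (2020) bounds the product of depth and width from below on specific hard graphs. Foerster et al. (2019) show that many communication bounds of this kind survive preprocessing of the topology. We need to find hard instances inside an arbitrary domain. Our final step uses the mixed-Hessian method of Abelson (1980).

**Sparse graphs.** The closest upper bounds concern classes of bounded expansion. On these, Toruńczyk (2020) compiles weighted queries into constant-depth circuits whose inputs are the weights. Reidl and Sullivan (2023) count subgraphs using weak coloring orders, and Blin et al. (2024) give distributed algorithms with logarithmically many rounds. Our recursion on the highest node of a motif comes from this tradition. What we add is that only cycles need to be controlled, and that this weaker condition is necessary.

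Our parameter is a local counterpart of the 2-treedepth of Huynh et al. (2022). Our link-level theorem is an analogue, for features unknown to the encoder, of the characterization of bounded expansion by distance sketches due to Esperet et al. (2022).

## 3 Notations and Background

Graphs are finite, simple and undirected, and $n=|V(G)|$. Features $x$ assign real vectors $x_v$ and $x_e$ to nodes and edges. A *domain* is a class of graphs. It is *subgraph-closed* if it is closed under deleting nodes and edges. We write $C_k$ for constants that depend only on $k$.

**Encoders.** An encoder is a randomized map from a graph without features to node vectors $p_v$. Its distribution must be equivariant under isomorphisms.

**MPNNs.** Starting from $h_v^{(0)}=g^{(0)}=0$, an MPNN of depth $L$ and width $w$ computes the following vectors in $\mathbb R^w$ for $\lambda=1,\dots,L$:

$$
\begin{aligned}
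m_v^{(\lambda)}&=\sum_{u\in N(v)}\mathsf{MSG}^{(\lambda)}\big(h_v^{(\lambda-1)},h_u^{(\lambda-1)},p_v,p_u,x_{uv}\big),\\
h_v^{(\lambda)}&=\mathsf{UPD}^{(\lambda)}\big(h_v^{(\lambda-1)},m_v^{(\lambda)},g^{(\lambda-1)},p_v,x_v\big),\qquad
g^{(\lambda)}=\sum_v h_v^{(\lambda)} .
\end{aligned}
$$

The sum $g$ acts as a virtual node. Node-level outputs are read from $h_v^{(L)}$, and the graph-level output is $\mathsf{OUT}(g^{(L)})$. GIN and GatedGCN layers have this form. Following Loukas (2020), we call $wL$ the *capacity*.

Our upper bounds use a narrow class of networks, and our lower bounds hold for a wide one.

- An MPNN is *elementary* if its maps are finite compositions of affine maps, ReLUs and products, shared by all nodes and graphs.
- An MPNN is *tailored* to a graph if every node and every directed edge may use its own piecewise smooth maps. A map is *piecewise smooth* if its graph is covered by the graphs of countably many $C^2$ maps with open domains.

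ReLU, sigmoid, softmax and rounding are piecewise smooth. Any PSE on nodes or edges, of any dimension and computational cost, can be hard-wired into a tailored MPNN.

**Motif tasks.** A *motif* is a connected graph $F$ with a root $r$, node weights $\alpha_a(v)$ for $a\in V(F)$, and edge weights $\beta_{ab}(e)$ for $ab\in E(F)$. The weights are elementary functions of $x_v$ and $x_e$, respectively. The node-level count is

$$
\operatorname{inj}_F(v)=\sum_{\varphi:\ \varphi(r)=v}\ \prod_{a\in V(F)}\alpha_a(\varphi(a))\prod_{ab\in E(F)}\beta_{ab}(\varphi(a)\varphi(b)),
$$

where $\varphi$ ranges over injective homomorphisms from $F$ to $G$. The graph-level count is the sum over $v$. With one-hot features, these are counts of colored subgraphs.

A domain *admits foundation encodings* if for every $k$ there is an encoder of fixed dimension with the following property. For each motif with at most $k$ nodes, a single elementary MPNN computes its counts on all graphs of the domain, for all features and all random choices of the encoder.

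**The best possible PSE.** Our lower bounds use only weighted cycle counts with scalar edge features,

$$
\operatorname{cyc}_\ell(H,x)=\sum_{\ell\text{-cycles }Z\subseteq H}\ \prod_{e\in E(Z)}x_e .
$$

Let $\operatorname{cap}_k(G)$ be the least $\kappa\ge1$ such that, for every subgraph $H\subseteq G$ and every $3\le\ell\le k$, some MPNN tailored to $H$ has capacity at most $\kappa$ and outputs $\operatorname{cyc}_\ell(H,x)$ on a set of $x$ of positive measure. Below this capacity, some such task is answered wrongly for almost all features, whichever PSE is used.

### 3.1 Cyclic coloring numbers

Fix a linear order of $V(G)$. The *top* of a subgraph is its highest node. Let

$$
K(v)=\{u\ne v:\ u\text{ is the top of a cycle of length at most }k\text{ through }v\}.
$$

The *load* of the order is $1+\max_v|K(v)|$. The *cyclic coloring number* $\operatorname{ccol}_k(G)$ is the least load of any order. Using paths in place of cycles gives the weak coloring number of Kierstead and Yang (2003), so $\operatorname{ccol}_k\le\operatorname{wcol}_k$.

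The *$j$-subdivision* of a graph replaces each edge by a path with $j$ edges. We use two standard notions (Nešetřil and Ossona de Mendez, 2012).

- A domain has *bounded expansion* if, for every $j$, the graphs whose $j$-subdivision is a subgraph of a member have bounded average degree. Then every $\operatorname{wcol}_k$ is bounded (Zhu, 2009), and orders attaining a constant bound can be found in polynomial time (Dvořák, 2013). Planar graphs and graphs of bounded degree are examples.
- A subgraph-closed domain is *nowhere dense* if there is no $j$ for which it contains the $j$-subdivisions of all complete graphs. Then $\operatorname{wcol}_k(G)\le n^{o(1)}$ for every fixed $k$.

## 4 The Power of Frozen Encodings

### 4.1 One Encoder is Polynomially Optimal

Our main result is proved in Appendices A to C.

**Theorem 1.** *For every $k\ge3$ there is a polynomial-time encoder that, on input $G$, returns integer vectors $p_v$ of some dimension $D$. The following hold for every outcome of its random choices.*

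*(a) For each motif with at most $k$ nodes, an elementary MPNN of depth at most $C_k$ and width at most $C_kD^{k-2}$ computes its counts exactly, for all features. The network depends only on the motif and on $D$. The same holds if the encoding is padded with zeros to a larger dimension.*

*(b) $\operatorname{ccol}_k(G)\le D\le C_k\operatorname{cap}_k(G)^{k-1}$.*

*(c) $\operatorname{cap}_k(G)\le C_k\operatorname{ccol}_k(G)^{k-2}$.*

*In particular, with this one encoding, every motif with at most $k$ nodes is counted with capacity at most $C_k\operatorname{cap}_k(G)^{(k-1)(k-2)}$.*

The encoder keeps a counter at each node and orders the nodes by their counters. While the order has high load, it finds a cycle responsible for this and raises the counters on that cycle. After $n$ rounds it takes the best order seen, and gives each node $v$ the identifiers of $v$ and of the nodes in $K(v)$.

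The lower bound also has a version for binary features, finite precision and occasional errors.

**Theorem 2.** *Consider tailored MPNNs whose maps are arbitrary and may be chosen at random, but whose states and individual messages have integer entries of absolute value at most $2^q$. Suppose that for every $H\subseteq G$ and $3\le\ell\le k$ there is such a network of capacity at most $\kappa$ that, for each $x\in\{0,1\}^{E(H)}$, approximates $\operatorname{cyc}_\ell(H,x)$ with error below $1/2$ with probability at least $2/3$. Then the dimension in Theorem 1 satisfies*

$$
D\le C_k\big(\kappa\,(q+\log 2n)\big)^{k-1}.
$$

### 4.2 Cyclic Coloring Numbers Decide Which Domains Work

**Theorem 3.** *Let $\mathcal C$ be a subgraph-closed domain.*

*(a) $\mathcal C$ admits foundation encodings if and only if $\operatorname{ccol}_k$ is bounded on $\mathcal C$ for every $k$. If this fails, then some weighted cycle count requires unbounded capacity with every PSE.*

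*(b) If $\mathcal C$ is nowhere dense, then for every $k$ the dimension and capacity in Theorem 1 are $n^{o(1)}$. Otherwise, for some $k$, there are arbitrarily large $G\in\mathcal C$ with $\operatorname{cap}_k(G)\ge n^{1/(2k)}$.*

*Proof.* By Theorem 1, each of $D$, $\operatorname{ccol}_k$ and $\operatorname{cap}_k$ is bounded by a polynomial in each of the others. Bounded $\operatorname{ccol}_k$ therefore gives bounded $D$, and Theorem 1(a) applies. Conversely, foundation encodings on a subgraph-closed domain bound $\operatorname{cap}_k$. This proves (a). The first half of (b) follows from $\operatorname{ccol}_k\le\operatorname{wcol}_k$.

If $\mathcal C$ is not nowhere dense, it contains the $j$-subdivision $G$ of $K_m$ for some fixed $j$ and all $m$. In any order, the lowest branch node lies on $\lfloor(m-1)/2\rfloor$ subdivided triangles that meet only in that node. Their tops are distinct. For $k=3j$ we get $\operatorname{ccol}_k(G)\ge m/2$ and $n\le jm^2$, and Theorem 1(b) finishes the proof. ∎

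The threshold in (a) lies strictly between bounded expansion and nowhere denseness. Consider the graphs whose girth is at least their maximum degree. They include regular graphs of every degree, so their expansion is unbounded. Yet $\operatorname{ccol}_k$ is bounded, since either there is no cycle of length at most $k$ or all degrees are at most $k$.

Now replace each edge of such a $\Delta$-regular graph by two parallel paths of length two. The subgraphs of the resulting graphs still form a nowhere dense domain. However, the lowest original node lies on $\Delta$ four-cycles with distinct tops. No PSE gives bounded capacity on this domain.

### 4.3 Link-Level Tasks Require Bounded Expansion

A *link-level motif* has two roots. Its count at a pair $(v,v')$ sums over the injective homomorphisms that send the roots to $v$ and $v'$. As in link prediction, the answer must be decoded from two node embeddings $z_v$ and $z_{v'}$. We prove the following in Appendix D.

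**Theorem 4.** *For an arbitrary domain $\mathcal C$, the following are equivalent.*

*(a) $\mathcal C$ has bounded expansion.*

*(b) For every $k$ there is a polynomial-time encoder of fixed dimension with which each link-level motif on at most $k$ nodes is counted, throughout $\mathcal C$, by one elementary MPNN and one elementary decoder.*

*(c) For every $j$ there is a $w$ such that, on each $G\in\mathcal C$, the weighted counts of $j$-edge paths between all pairs can be decoded from embeddings in $\mathbb R^w$. Here the embeddings may be any piecewise smooth functions of all features of $G$, and each pair may have its own piecewise smooth decoder.*

Condition (c) covers graph transformers of any depth with any PSE. Global attention therefore does not enlarge the set of domains on which all these tasks can be solved at constant dimension.

### 4.4 Deterministic or Local PSEs do not Suffice

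Our encoder is randomized and reads the whole graph. Randomness is needed because of the example of Franks et al. (2025). The square of the 12-cycle is vertex-transitive, so deterministic encodings are constant on it. Their two colorings of this graph are indistinguishable by color refinement, but one has two red triangles and the other has none.

A large receptive field is needed as well. Call an encoder *$R$-local* if it draws i.i.d. node labels and computes $p_v$ from the isomorphism type of the labeled ball of radius $R$ around $v$. Random node features are of this kind. So are random-walk encodings of bounded length, counts of small motifs, and MPNN encoders without a virtual node.

A *cactus* is a connected graph in which no two cycles share an edge. Cacti are outerplanar. Placing nodes nearer to a fixed root higher in the order shows that $\operatorname{ccol}_k\le2$. Our encoding thus gives constant capacity on cacti, and its node-level networks use no virtual node. We prove the contrasting bound in Appendix E.

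**Theorem 5.** *Take an $R$-local encoder and an MPNN with shared piecewise smooth maps, depth $L$, width $w$ and no virtual node. Suppose that at each node $v$ of each cactus with at most $n$ nodes, with probability at least $1/2$, the output equals the weighted number of triangles through $v$ for all edge weights. Then*

$$
wL\ \ge\ \frac{n^{1/(R+L)}-3}{24}.
$$

*In particular, constant capacity forces $R=\Omega(\log n)$.*

**Practical implications.** Suppose a domain admits foundation encodings and the features take finitely many values. One fixed network then outputs the counts of all $N$ colored motifs with at most $k$ nodes, and any linear combination of them needs only a linear head. A head that fits $m$ i.i.d. examples of such a target is exactly right on a fresh example with probability at least $1-N/(m+1)$. Indeed, at most $N$ of any $m+1$ vectors in $\mathbb R^N$ lie outside the span of the others. Neither the network nor this bound depends on the graph size.

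## 5 Discussion and Conclusion

For motif tasks on subgraph-closed domains, the arrangement of the short cycles determines how much a frozen structural encoder can help. One efficient encoder achieves this up to a polynomial. Where it needs unbounded downstream capacity, no pre-training set, objective or encoder architecture can make the capacity bounded.

Our encoder is an explicit algorithm, and we do not show that pre-training finds it. The capacity lower bounds use edge features and concern exact counts or small additive error, so relative approximation may be cheaper. At the graph level they cover virtual nodes but not global attention. The graph-level threshold remains open for transformers and for domains that are not subgraph-closed.

## A Proof of Theorem 1(a) and (c)

A *guide* of size $D$ consists of a linear order of $V(G)$ and, for each $v$, a set $K(v)$ of fewer than $D$ nodes above $v$ that contains the set defined in Section 3.1. Identify each node with its rank in $\{1,\dots,n\}$. The encoding $p_v\in\mathbb Z^D$ lists $v$ and then the members of $K(v)$, padded with zeros. We call the last $D-1$ positions the *slots* of $v$.

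For nonnegative integers $s$ and $t$, the gate

$$
[s=t\ne0]=\operatorname{ReLU}(1-|s-t|)\cdot\min(s,1)
$$

is elementary.

Let $\hom_F$ be defined like $\operatorname{inj}_F$, but summing over all homomorphisms. Grouping homomorphisms by the nodes they identify gives

$$
\hom_F=\sum_\pi\operatorname{inj}_{F/\pi}. \tag{1}
$$

Here $\pi$ ranges over the partitions of $V(F)$ into independent sets, and the weights of merged nodes and of parallel edges are multiplied.

**Lemma 1.** *Let $F$ be a motif with $j\le k$ nodes. There are elementary MPNNs without a virtual node, of depth at most $C_k$ and width at most $C_kD^{\max(j-2,0)}$, that depend only on $F$ and $D$ and have the following property. Given the encoding of a guide of size $D$ for $G$, they compute $\operatorname{inj}_F$ and $\hom_F$ on every subgraph $H\subseteq G$, for arbitrary node weights $\alpha_a(v)$ supplied as input.*

*Proof.* We use induction on $j$. For $j\le2$, one round of messages suffices. Let $j\ge3$. The proper quotients in (1) are covered by induction, so it suffices to compute one of $\hom_F$ and $\operatorname{inj}_F$.

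*Case 1: $F$ has a cut node $a$.* Write $F=F_1\cup F_2$, where the parts are connected, smaller than $F$, share only $a$, and $r\in V(F_1)$. Compute $\hom_{F_2}$ rooted at $a$ and use it as the weight of $a$ in $\hom_{F_1}$. The result is $\hom_F$.

*Case 2: $F$ is 2-connected.* For $u\in V(G)$, let $H_u$ be the subgraph of $H$ induced by the nodes $v$ with $u\in K(v)$. Let $\varphi$ be injective, and let $u$ be the top of its image. Any two nodes of a 2-connected graph lie on a common cycle, so all other nodes of the image belong to $H_u$. Conversely, every node of $H_u$ is below $u$. Hence there is exactly one $a\in V(F)$ for which $\varphi$ maps $F-a$ into $H_{\varphi(a)}$. We compute the contribution of each $a$ separately.

The graph $F-a$ is connected. Give it the following node weights on $H_u$:

$$
\alpha_b^u(v)=
\begin{cases}
\alpha_b(v)&\text{if }ab\notin E(F),\\
\alpha_b(v)\,\beta_{ab}(uv)&\text{if }ab\in E(F)\text{ and }uv\in E(H),\\
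0&\text{otherwise.}
\end{cases}
$$

For one fixed neighbor $b_0$ of $a$, also multiply $\alpha^u_{b_0}(v)$ by $\alpha_a(u)$ when $uv\in E(H)$. One gated round delivers these weights to the slot of $u$ at $v$.

Now run the inductive network for $\operatorname{inj}_{F-a}$ on all graphs $H_u$ at once. Each $H_u$ is a subgraph of $G$, so the same encoding serves all of them. Node $v$ keeps one state per slot. Along an edge $vv'$, the message from a slot of $v'$ to a slot of $v$ is multiplied by the gate testing that both slots hold the same node. This reproduces the computation on every $H_u$ and multiplies the width by at most $D$.

If $a\ne r$, each node adds up the results in its nonempty slots. If $a=r$, root $F-a$ at $b_0$, and let each node $u$ add up the results that its neighbors hold in the slot of $u$. In both cases we obtain the contribution of $a$.

The number of inductive calls depends only on $k$, which gives the stated depth and width. ∎

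The encoder of Appendix B outputs a guide whose size is the load of an order. Lemma 1, followed by the sum $g^{(L)}$, proves Theorem 1(a). The first inequality of (b) is immediate. For (c), apply Lemma 1 to an optimal order and to cycle motifs, and divide the graph-level count by $2\ell$.

## B The Encoder

Let $3\le\ell\le k$ and $0<c<b\le\ell$. A *fan* of size $s$ and type $(\ell,b,c)$ is a list of $s$ cycles of $G$, each written as $(z_0,\dots,z_{\ell-1})$ with indices modulo $\ell$, such that:

1. all the cycles have the same $z_0$ and the same $z_b$;
2. for each $0<i<b$, the $s$ nodes in position $i$ are distinct.

We call the nodes in position $c$ the *tips* of the fan.

**Lemma 2.** *Suppose an order has load at least $(k+1)!\,s^{k-1}$, where $s\ge2$. Then one can find in polynomial time a fan of size $s$ in which the tip of each cycle is its top.*

*Proof.* Some node $v$ has $|K(v)|\ge k\cdot k!\,s^{k-1}$. For each $u\in K(v)$, choose a cycle of length at most $k$ through $v$ with top $u$, and write it starting at $v$. At least $(k-1)!\,s^{k-1}$ of these cycles have the same length $\ell$ and have their top in the same position.

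Represent each by the set $\{(i,z_i):0<i<\ell\}$. The sunflower lemma (Erdős and Rado, 1960) states that among more than $t!\,(s-1)^t$ distinct sets of size $t$, there are $s$ whose pairwise intersections all coincide. Its proof is a polynomial-time greedy procedure. Apply it with $t=\ell-1$.

In each position, the resulting $s$ cycles either all agree or are pairwise different. They agree at $v$ and differ at their tops. Take the maximal run of differing positions that contains the tops, and rotate the indices so that this run is $1,\dots,b-1$. ∎

The encoder works as follows.

1. Number the nodes uniformly at random. All later choices are made deterministically from this numbering, so the output is equivariant in distribution. Set a counter $\gamma(v)=1$ at every node.
2. Repeat the following $n$ times.
   - Order the nodes by their counters, with larger counters higher.
   - Let $s$ be the largest nonnegative integer for which $(k+1)!\,s^{k-1}$ is at most the load. If $s<2$, leave the loop.
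   - Find a fan of size $s$ by Lemma 2. Its *base* is the cycle whose top is lowest. Add 1 to the counter of every node of the base.
3. Among the orders seen, take one of least load $D$ and output the encoding of its guide.

For fixed $k$, this takes polynomial time.

**Lemma 3.** *Suppose $D\ge(k+1)!\,s^{k-1}$, where $s\ge2$. Then for some $M\ge1$ there are $M$ fans of size $s$ and of the same type, each with a designated base cycle, such that the bases are pairwise node-disjoint and the fans have at most $6k^5M$ distinct tips in total.*

*Proof.* Every order seen has load at least $D$. So all $n$ rounds are completed, and each finds a fan of size at least $s$. Shrink each fan to size $s$, keeping its base.

Let the *level* of a round be the counter of the top of its base just before the increment. At that moment, all nodes of the base have counter at most the level, and all tips have counter at least the level.

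For $t=1,2,4,\dots$, let $N_t$ be the number of rounds with level in $[t,2t)$, and let $S_t$ be the set of nodes whose final counter is at least $t$. The final counters sum to at most $(k+1)n$, so

$$
\sum_t t\,|S_t|\le2(k+1)n=2(k+1)\sum_tN_t .
$$

Hence some $t$ satisfies $N_t>0$ and $t|S_t|\le2(k+1)N_t$. Consider the $N_t$ rounds belonging to this $t$. All their tips lie in $S_t$.

A node lies on fewer than $2t$ of their bases, because each such round raises its counter from a value in $[1,2t)$. A greedy choice therefore gives at least $N_t/(2tk)$ pairwise disjoint bases. There are at most $k^3$ types, so $M\ge N_t/(2tk^4)$ of these fans have the same type. Finally,

$$
|S_t|\le 2(k+1)N_t/t\le4k^4(k+1)M\le6k^5M. \qquad\blacksquare
$$

## C Proofs of Theorem 1(b) and Theorem 2

Given a partition $E(H)=A\cup B$, let $\Gamma$ be the set of nodes incident with both parts. For a polynomial $f$ in the edge features, let $\operatorname{rk}_{A,B}(f)$ be the maximum over $x$ of the rank of the mixed Hessian

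$$
\big(\partial^2f/\partial x_e\partial x_{e'}\big)_{e\in A,\ e'\in B}.
$$

The next lemma adapts Abelson's bound to MPNNs.

**Lemma 4.** *If an MPNN tailored to $H$ outputs $f$ on a set of positive measure, then $\operatorname{rk}_{A,B}(f)\le2wL(|\Gamma|+1)$.*

*Proof.* There are countably many ways to select one smooth piece for each map of the network. Some selection gives a $C^2$ network, defined on an open set, that agrees with $f$ on a set of positive measure.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this twice shows that the two Hessians agree almost everywhere on the agreement set. The mixed Hessian of $f$ has maximum rank outside a null set. Fix a point where both properties hold, and take all derivatives there.

Let $U_A$ be the space of directions $\xi$ supported on $A$ such that

$$
\partial_\xi g^{(\lambda)}=0\quad\text{and}\quad\partial_\xi m_v^{(\lambda)}=0\qquad\text{for all }\lambda\text{ and all }v\in\Gamma .
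$$

Its codimension is at most $wL(|\Gamma|+1)$. Define $U_B$ in the same way.

Let $\xi\in U_A$. We claim that $\partial_\xi m_v^{(\lambda)}=\partial_\xi h_v^{(\lambda)}=0$ whenever $v$ is isolated or incident with $B$. We use induction on $\lambda$. For $v\in\Gamma$, the claim about $m_v$ holds by definition. For any other such $v$, all incoming messages travel along edges of $B$, so their inputs have derivative zero. The claim about $h_v$ follows from the update rule. The symmetric statement holds for $\eta\in U_B$.

Consequently, for every map $\phi$ of the network, including $\mathsf{OUT}$, the input $y$ satisfies $\partial_\xi y=0$ or $\partial_\eta y=0$. The first term in the chain rule

$$
\partial_\xi\partial_\eta\,\phi(y)=\phi''(y)[\partial_\xi y,\partial_\eta y]+\phi'(y)\,\partial_\xi\partial_\eta y
$$

therefore vanishes. By induction through the network, $\partial_\xi\partial_\eta$ of every computed quantity is zero. The mixed Hessian thus vanishes on $U_A\times U_B$, so its rank is at most the sum of the two codimensions. ∎

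We now turn the fans of Lemma 3 into a subgraph with small boundary and large rank.

**Lemma 5.** *Suppose $D\ge(k+1)!\,s^{k-1}$, where $s\ge2k^2$. Then there are $M\ge1$, a length $3\le\ell\le k$, a subgraph $H\subseteq G$, a partition $E(H)=A\cup B$ and a polynomial $f$ such that:*

1. *$|\Gamma|+1\le7k^5M$.*
2. *$f$ is a signed sum of $2^\ell$ polynomials, each obtained from $\operatorname{cyc}_\ell(H,\cdot)$ by setting some variables to zero.*
3. *After some variables are fixed to 0 or 1, $f$ is a bilinear form between the remaining variables of $A$ and those of $B$. Its integer matrix has rank at least $(2k)^{-k}Ms/2$ modulo 2.*

*Proof.* Take the $M$ fans of Lemma 3, of type $(\ell,b,c)$. The *spine* of a fan is the path $z_b,\dots,z_\ell=z_0$ of its base. It is a single node if $b=\ell$. The *ribs* are the paths $z_1,\dots,z_{b-1}$ of its $s$ cycles. The spines of different fans are disjoint.

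**The subgraph.** A node occurs in a given position of at most one rib of a fan. So at most $k^2$ ribs meet the spine of their own fan. Each of the remaining ribs, of which there are at least $s/2$, forms an $\ell$-cycle with that spine.

As in color-coding (Alon et al., 1995), color the nodes of $G$ independently and uniformly with $\mathbb Z_\ell$. Keep one of these cycles if its node in position $i$ has color $i$ for every $i$. Fix a coloring that keeps at least $k^{-k}Ms/2$ cycles, and let $H$ be their union.

Let $V_i$ be the nodes of $H$ with color $i$, and let $E_i$ be the edges between $V_i$ and $V_{i+1}$. Put $A=E_0\cup\dots\cup E_{c-1}$, and let $B$ consist of the other edges. Then $\Gamma=V_0\cup V_c$. Since $|V_0|\le M$ and $V_c$ consists of tips, statement 1 follows.

**The polynomial.** For $I\subseteq\mathbb Z_\ell$, let $x^I$ be $x$ with the edges outside $\bigcup_{i\in I}E_i$ set to zero. Define

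$$
f(x)=\sum_{I\subseteq\mathbb Z_\ell}(-1)^{\ell-|I|}\operatorname{cyc}_\ell(H,x^I).
$$

This gives statement 2. By inclusion–exclusion, $f$ sums over the $\ell$-cycles with one edge in each $E_i$. Such a cycle visits $V_0,\dots,V_{\ell-1}$ in cyclic order. From $V_b$ to $V_0$ it follows a single spine, because the spines are disjoint.

**The rank.** Set all spine edges to 1. For $1\le i\le b-2$, fix the variables on $E_i$ to a 0/1 matrix $X_i$, indexed by $V_i\times V_{i+1}$ and supported on $E_i$. What remains is a bilinear form between $E_0\subseteq A$ and $E_{b-1}\subseteq B$.

Its matrix is block diagonal, with one block for each spine in $H$. For the spine with ends $z_0$ and $z_b$, the entry at the edges $z_0y$ and $y'z_b$ is $(X_1\cdots X_{b-2})_{yy'}$. For $b=2$ the product is the identity.

Consider one fan with $\rho$ kept ribs. These ribs are pairwise disjoint. If each $X_i$ is the indicator matrix of their edges, then the block of this fan has rank $\rho$ over $\mathbb F_2$.

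The block is linear in each $X_i$. If $Y$ is a uniformly random matrix over $\mathbb F_2$ supported on $E_i$, then so is $X_i+Y$. By subadditivity of rank, replacing $X_i$ by $Y$ retains at least half of the rank in expectation. Replacing the matrices one after another shows that, for independent uniform $X_1,\dots,X_{b-2}$, the expected rank of the block is at least $2^{-k}\rho$.

This final distribution is the same for all fans. Summing over the blocks, some choice of the $X_i$ gives total rank at least $2^{-k}k^{-k}Ms/2$. This is statement 3. ∎

**Proof of Theorem 1(b).** Suppose $D\ge(k+1)!\,s^{k-1}$ for an integer $s\ge2k^2$, and apply Lemma 5. The matrix in statement 3 is a submatrix of the mixed Hessian of $f$ at some point, and its real rank is at least its rank modulo 2. Setting variables to zero does not increase $\operatorname{rk}_{A,B}$. Statement 2 and Lemma 4 therefore give

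$$
\frac{Ms}{2(2k)^k}\le\operatorname{rk}_{A,B}(f)\le2^k\operatorname{rk}_{A,B}(\operatorname{cyc}_\ell)\le2^k\cdot14k^5M\operatorname{cap}_k(G).
$$

Thus $s\le28k^5(4k)^k\operatorname{cap}_k(G)$. The hypothesis must fail for the next larger integer, and so

$$
D<(k+1)!\,\big(28k^5(4k)^k\operatorname{cap}_k(G)+1\big)^{k-1}. \qquad\blacksquare
$$

**Proof of Theorem 2.** Apply Lemma 5 under the same hypothesis. Give the features on $A$ to Alice and those on $B$ to Bob, and let them draw the network with public randomness. In each layer they exchange their partial sums of $m_v$ for $v\in\Gamma$, and then their partial sums of $g$. This evaluates the network with $O(\kappa(|\Gamma|+1)(q+\log2n))$ bits.

They run this protocol $O(k)$ times on each of the $2^\ell$ inputs $x^I$, round the outputs and take majorities. This yields $f(x)$ with probability at least $2/3$.

By statement 3 and linear substitutions over $\mathbb F_2$, they can therefore compute the inner product modulo 2 of two vectors of length at least $(2k)^{-k}Ms/2$. With public randomness and error $1/3$, this requires a number of bits linear in the length (Chor and Goldreich, 1988). Statement 1 now gives $s\le C_k\kappa(q+\log2n)$, and we conclude as before. ∎

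## D Proof of Theorem 4

The implication from (b) to (c) is immediate.

**(c) implies (a).** Suppose $G\in\mathcal C$ contains the $j$-subdivision of a graph with $m$ nodes and $N$ edges. Consider the weighted counts of $j$-edge paths for the $N$ corresponding pairs of branch nodes. When all weights outside the subdivision are zero, these counts are $N$ monomials in disjoint sets of variables. Their Jacobian thus has rank $N$ at some point, and hence almost everywhere.

On the other hand, all $N$ outputs factor through the $mw$ coordinates of the embeddings of the branch nodes. Selecting smooth pieces as in Lemma 4 shows that the Jacobian has rank at most $mw$ on a set of positive measure. So $N\le wm$, and $\mathcal C$ has bounded expansion.

**(a) implies (b).** Compute an order that attains a constant bound for $\operatorname{wcol}_k$. Let $K(v)$ consist of the tops, other than $v$, of the paths through $v$ with at most $k$ edges. This is a guide of bounded size, so Lemma 1 applies. Moreover, if $u$ is the top of any connected subgraph of $H$ with at most $k$ nodes, then its other nodes lie in $H_u$. We include $p_v$ in the embedding, so that the decoder can compare identifiers.

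Allow the two roots to coincide. Let $\operatorname{inj}^a_F(v,v')$ be the part of the count coming from maps whose top is $\varphi(a)$. We show by induction on $|V(F)|$ that it can be decoded, on every subgraph $H\subseteq G$ and for arbitrary node weights. Summing over $a$ and using (1) then gives $\operatorname{inj}_F$ and $\hom_F$. For a single node, the count is $[v=v']\,\alpha_a(v)$.

For larger $F$, let $\hom_F^a$ sum over all homomorphisms that map $F-a$ into $H_{\varphi(a)}$. It equals $\sum_\pi\operatorname{inj}^a_{F/\pi}$, summed over the partitions in (1) in which $a$ is a singleton. By induction, it suffices to decode $\hom_F^a$.

For fixed $u=\varphi(a)$, this sum is $\alpha_a(u)$ times a product over the components of $F-a$. Each factor is a homomorphism count in $H_u$ with the weights $\alpha_b^u$ displayed in the proof of Lemma 1.

Root each component that contains no root at a neighbor of $a$. Evaluate it in the slots, sum the results at $u$, and multiply the sum into $\alpha_a(u)$. If both roots equal $a$, the answer is now $[v=v']\,\alpha_a(v)$. Otherwise, absorb $\alpha_a(u)$ into one remaining component, as in Lemma 1. There are three cases.

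- *One root is $a$*, say the one sent to $v$. The answer is the rooted count that $v'$ holds in the slot of $v$, or zero if there is no such slot.
- *The roots lie in different components.* The answer is the sum, over $u\in K(v)\cap K(v')$, of the product of the two rooted counts held in the slots of $u$.
- *The roots lie in the same component.* Run its inductive network on all $H_u$ at once. The answer is the sum, over $u\in K(v)\cap K(v')$, of the inductive decoder applied to the two slot states.

Each of these sums is elementary, by the gate of Appendix A. ∎

## E Proof of Theorem 5

We use an indistinguishability argument in the style of Linial (1992). Put $t=R+L$ and $\Delta=\lfloor(n^{1/t}-1)/2\rfloor$. We may assume $\Delta\ge1$, since otherwise the bound is trivial.

Every finite connected graph has finite covers of arbitrarily large girth. Take such a cover of $K_{3,\Delta}$, and let $V_0,V_1,V_2$ be the fibers of the three nodes on the first side, each of size $m$. Every other node of the cover has one neighbor in each $V_i$. Replace it by a triangle on these three neighbors, and call the resulting graph $G$.

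If the girth is large enough, these are the only triangles of $G$. They are edge-disjoint, and each node lies in $\Delta$ of them. Moreover, each ball of radius $t$ induces a cactus with at most $(2\Delta+1)^t\le n$ nodes.

The output at $v$ depends only on the labeled ball of radius $t$ around $v$. It is therefore correct in $G$, for all weights, with probability at least $1/2$. Fix labels for which this happens at $m/2$ or more nodes of $V_0$.

Set the final states of all other nodes to zero and read out the sum. This is a tailored MPNN of capacity $wL$. It computes a sum $f$ of at least $\Delta m/2$ triangle monomials in disjoint sets of variables.

Let $A$ be the set of edges between $V_0$ and $V_1$, and let $B$ be the rest. Each monomial has one variable in $A$ and two in $B$, so $\operatorname{rk}_{A,B}(f)\ge\Delta m/2$. Since $|\Gamma|=2m$, Lemma 4 gives

$$
\Delta m/2\le2wL(2m+1)\le6wLm .
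$$

Hence $wL\ge\Delta/12\ge(n^{1/t}-3)/24$. ∎
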